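# Similarity and Alignability of Noisy High-Dimensional Datasets: A Short Martingale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ma compare two noisy high-dimensional datasets through the normalized principal variances of their signals. Their main results are the consistency of the estimated dissimilarity and the chi-square limit of an alignability test. Both rest on a central limit theorem for outlier eigenvalues, the hard part of which is imported from random matrix theory. We give a self-contained proof. We replace the population covariance by the sample covariance one observation at a time, with a normalization that makes the resolvent almost a martingale. This one recursion excludes spurious outliers, locates the true ones, and gives their joint Gaussian law. It needs only the Hanson–Wright inequality and the martingale central limit theorem. We also control the effect of estimating the noise, and we correct three points at which the original statements fail as printed.

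**Keywords:** Martingales; Spiked covariance matrices; Two-sample inference.

## 1 Introduction

Many high-dimensional datasets consist of a low-dimensional signal and noise whose variance differs across features. To compare the signals in two such datasets, one must remove the bias that the noise creates in the sample spectrum and then quantify the remaining error. Chen and Ma (2025), cited below as [CM], do this for signals sampled from a manifold. They estimate a normalized manifold spectral dissimilarity (nMSD) and test whether it vanishes. We take their main theorem to be the chi-square limit of this test [CM, Theorem 3.4], together with the accompanying consistency and power statements [CM, Theorems 3.2 and 3.5].

Their proof, the only one we know, conditions on the signal and invokes the outlier theorem of Lin, Pan, Zhao and Zhou (2024). One term in that theorem need not be Gaussian, so they prove that the singular vectors of the signal are delocalized. A second limit theorem then accounts for the randomness of the signal. Outlier theorems of this generality are usually proved with local laws and cumulant expansions; see Wang and Qin (2026) for a recent instance. The classical spiked theorems (Paul, 2007; Bai and Yao, 2008; Zhang, Zheng, Pan and Zhong, 2022) assume independent blocks or linear images of independent coordinates, which the manifold model lacks. The local law of Ma and Misiakiewicz (2026) allows dependent coordinates, but it bounds resolvent fluctuations without identifying their law.

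We work directly with the independent observations $y_1,\dots,y_N$, which have a common covariance $C$. Let $\Sigma$ be the noise covariance. For a real number $s$ and an explicit constant $c$, we follow the matrices
$$
\Big(s-\Sigma+\frac1N\sum_{\nu\le\mu}\big(C-c^{-1}y_\nu y_\nu^\top\big)\Big)^{-1},\qquad \mu=0,\dots,N.
$$
By the Sherman–Morrison formula their increments are centered to leading order. Our contributions are as follows.

- We derive the joint limit law of the outliers from this recursion alone. There is no local law, complex spectral parameter, quoted theorem on the spectral edge, or conditioning on the signal.
- We show that the noise estimator of [CM] does not change the limit. The original proof of asymptotic normality uses the true noise variances.
- We dispense with the smoothness of the signal, the vanishing third moment of the noise, and the block structure of its variances.
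- We identify the centering and covariance under which the test is valid. For a fixed signal orientation we obtain a necessary and sufficient condition for the chi-square limit, so the original conclusion is recovered whenever it is true.

Several ideas come from earlier work. Tracking a resolvent under rank-one updates while shifting a barrier is due to Batson, Spielman and Srivastava (2012). It was applied to sample covariances by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Closest to our recursion is the martingale interpolation of Cheng and Montanari (2024) for ridge resolvents, where invertibility is automatic. Ma, Yu and Zhou (2026), adapting a method of Henheik and Knowles, use a similar cancellation to prove a local law. Martingale limit theorems for resolvent forms appear in Bai, Miao and Pan (2007), and the reduction of outliers to a matrix of fixed size is standard (Paul, 2007; Bai and Yao, 2008). What we add is a short induction on three traces that keeps the interpolation invertible to the right of the spectrum, and the use of the same martingale to read off the limit law.

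Section 2 gives the model. Section 3 states the results and compares them with the printed versions. Sections 4 and 5 prove the outlier theorem, and Sections 6 and 7 deduce the statistical results.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_j(A)$ for the $j$th largest eigenvalue, and $\langle A\rangle=N^{-1}\operatorname{Tr}A$. The constant $K$ may change between occurrences, and $\tilde O(a)$ means $O(a\log^KN)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-q})$ for every $q$. For centered random variables, $\kappa(A,B)=\operatorname{Cov}(A^2,B^2)-2(\mathbb E AB)^2$. For bounded deterministic matrices $V_N$, the notation $X_N\rightsquigarrow\mathcal N(0,V_N)$ means convergence in distribution along every subsequence on which $V_N$ converges.

## 2 Signal-Plus-Noise Model and Spectral Dissimilarity

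### 2.1 The observations

We describe one dataset and add the index $k=1,2$ when two are compared.

**Assumption 2.1 (Signal and noise).** Let $p/N\to\varphi\in(0,\infty)$ and fix $r\le n$. We observe
$$
y_\mu=S_\mu+\Sigma^{1/2}x_\mu\in\mathbb R^p,\qquad S_\mu=Uf^{(\mu)},\qquad \mu=1,\dots,N.
$$

1. The entries $x_{i\mu}$ are independent, centered and uniformly sub-Gaussian, with variance one.
2. $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $K^{-1}\le\sigma_i\le K$.
3. The $f^{(\mu)}$ are independent of the noise and are i.i.d. copies of a centered vector $f\in\mathbb R^n$ with $\|f\|\le K$. Its covariance is $\mathcal D=\operatorname{diag}(\mathcal D_1\ge\dots\ge\mathcal D_n)$.
4. The $p\times n$ matrix $U$ has orthonormal columns. It is either deterministic (*fixed orientation*) or Haar distributed and independent of everything else (*Haar orientation*).

The manifold model of [CM] is a special case, with $f$ the principal coordinates of a point on the compact manifold. Haar orientation is their noninformative prior.

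Put $M=U\mathcal DU^\top$, $C=\Sigma+M$ and $Q=N^{-1}\sum_\mu y_\mu y_\mu^\top$. Let $(\xi_j,\psi_j)$ and $(\lambda_j,\hat\psi_j)$ be the eigenpairs of $C$ and $Q$, in decreasing order. For $s>\|\Sigma\|$ define
$$
R(s)=(s-\Sigma)^{-1},\qquad \theta(s)=s+s\langle\Sigma R(s)\rangle,\qquad h(s)=\frac{p}{\operatorname{Tr}R(s)}.
$$
The outlier map $\theta$ is convex, with $\theta'=1-\langle\Sigma^2R^2\rangle$. The function $h$, written $-1/g$ in [CM], maps $(\|\Sigma\|,\infty)$ onto $(0,\infty)$. By Cauchy–Schwarz, $h'\ge1$.

**Assumption 2.2 (Signal strength).** For a fixed $\delta>0$,
$$
\xi_j-\xi_{j+1}\ge\delta\quad(j\le r),\qquad \xi_r\ge\|\Sigma\|+\delta,\qquad \theta'(\xi_r)\ge\delta.
$$
Under Haar orientation this is required with probability tending to one.

This follows from the assumptions of [CM]. They impose gaps on the eigenvalues $\xi_j^{\mathrm S}$ of $\Sigma+N^{-1}\sum_\mu S_\mu S_\mu^\top$, and $\xi_j^{\mathrm S}=\xi_j+o_{\mathbb P}(1)$ by Weyl's inequality. Their noise blocks eventually have length greater than $r$, so $\xi_{r+1}\ge\|\Sigma\|$. Their spikes exceed the limiting noise edge by a fixed amount, and the limit of $\theta'$ is positive beyond that edge.

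### 2.2 The dissimilarity measure

The principal variance profile of a dataset is $\Pi=(\mathcal D_1,\dots,\mathcal D_r)^\top/\sum_{j\le r}\mathcal D_j$. The nMSD between two datasets is $\|\Pi_1-\Pi_2\|$, and they are *alignable* if it is zero.

## 3 Main Results

Assumptions 2.1 and 2.2 are in force throughout. The estimators are those of [CM].

### 3.1 Estimating the noise variances

Let $\tilde\sigma$ be the diagonal of $Q-\sum_{j\le n}\lambda_j\hat\psi_j\hat\psi_j^\top$. With $\beta$ a constant multiple of $(\log p)/N$, the Potts estimator is
$$
\hat\sigma\in\arg\min_{t\in\mathbb R^p}\big\{\|\tilde\sigma-t\|^2+\beta\,\#\{i:t_{i+1}\ne t_i\}\big\}.
$$

**Theorem 3.1 (Noise estimation).** *Under fixed orientation there is a constant $\eta\in(0,\delta)$ such that, with probability tending to one, $0\le\hat\sigma_i\le\xi_r-\eta$ for all $i$ and $\|\hat\sigma-\sigma\|^2\le K\log p$. If $\phi$ is deterministic and $|\phi'|+|\phi''|\le K$ on $[0,\xi_r-\eta]$, then*
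$$
\frac1p\sum_i\{\phi(\hat\sigma_i)-\phi(\sigma_i)\}=O_{\mathbb P}\Big(\frac{\log p}{p}\Big).\tag{1}
$$

The mean-square rate is that of [CM, Theorem 3.1]. The sharper bound (1) makes noise estimation negligible at the scale $N^{-1/2}$.

### 3.2 Inference for similarity

The following theorem contains the random matrix part of the problem.

**Theorem 3.2 (Joint law of the outliers).** *Under fixed orientation,*
$$
\sqrt N\Big(\frac{\lambda_j-\theta(\xi_j)}{\theta'(\xi_j)}\Big)_{j\le r}\rightsquigarrow\mathcal N(0,\Omega),\qquad
\Omega_{jk}=\frac{2\xi_j^2}{\theta'(\xi_j)}\delta_{jk}+\frac1N\sum_\mu\kappa(\psi_j^\top y_\mu,\psi_k^\top y_\mu).
$$

The matrix $(\theta'(\xi_j)\theta'(\xi_k)\Omega_{jk})$ is the matrix $V_*$ in the supplement of [CM]. Their separate noise and signal terms combine through $\psi_j^\top(\Sigma+M)\psi_k=\xi_j\delta_{jk}$. The off-diagonal part of their Gaussian block, which they do not display, is $2\theta'(\xi_j)\theta'(\xi_k)(\psi_j^\top\Sigma\psi_k)^2$.

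Define $\hat\theta$ and $\hat h$ with $\hat\sigma$ in place of $\sigma$. Let $\hat\xi_j$ be the largest root of $\hat\theta(s)=\lambda_j$, and set
$$
\hat d_j^{\,2}=\hat h(\hat\xi_j),\qquad \hat\Pi=\hat d^{\,2}/\mathbf 1^\top\hat d^{\,2}.
$$
The centering $\mathcal D^\circ\in\mathbb R^r$ and covariance $V$ of $\hat d^{\,2}$ depend on the orientation. Under fixed orientation they are
$$
\mathcal D_j^\circ=h(\xi_j),\qquad V_{jk}=h'(\xi_j)h'(\xi_k)\Omega_{jk}.\tag{2}
$$
Under Haar orientation, with $\bar\xi_j=h^{-1}(\mathcal D_j)$, they are
$$
\mathcal D_j^\circ=\mathcal D_j,\qquad
V_{jk}=\kappa(f_j,f_k)+2\delta_{jk}\Big\{\frac{\bar\xi_j^{\,2}h'(\bar\xi_j)^2}{\theta'(\bar\xi_j)}+\frac Np\mathcal D_j^2\big(h'(\bar\xi_j)-1\big)\Big\}.\tag{3}
$$
In both cases put
$$
\Pi^\circ=\frac{\mathcal D^\circ}{\mathbf 1^\top\mathcal D^\circ},\qquad J=\frac{I-\Pi^\circ\mathbf 1^\top}{\mathbf 1^\top\mathcal D^\circ},\qquad \Sigma_\Pi=JVJ^\top.
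$$
Thus $\Pi^\circ=\Pi$ under Haar orientation, and also for every $U$ when $\Sigma$ is scalar.

**Theorem 3.3 (Consistency and asymptotic normality).**

*(i) Let $\hat\sigma$ be any estimator with $p^{-1}\|\hat\sigma-\sigma\|^2=o_{\mathbb P}(1)$ whose entries lie in $[0,\xi_r-\eta]$, for a fixed $\eta>0$, with probability tending to one. Then $\hat\xi_j-\xi_j^{\mathrm S}$, $\hat d^{\,2}-\mathcal D^\circ$ and $\hat\Pi-\Pi^\circ$ tend to zero in probability. In particular, under Haar orientation $\|\hat\Pi_1-\hat\Pi_2\|$ is consistent for the nMSD.*

*(ii) If $\hat\sigma$ is the Potts estimator, or $\hat\sigma=\sigma$, then*
$$
\sqrt N(\hat d^{\,2}-\mathcal D^\circ)\rightsquigarrow\mathcal N(0,V),\qquad \sqrt N(\hat\Pi-\Pi^\circ)\rightsquigarrow\mathcal N(0,\Sigma_\Pi).
$$

### 3.3 Inference for alignability

Take two independent datasets, with $r\ge2$ and $\hat\sigma$ as in Theorem 3.3(ii). Put
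$$
N_{\rm eff}=\frac{N_1N_2}{N_1+N_2},\qquad \Sigma_\Delta=\frac{N_2\Sigma_{\Pi,1}+N_1\Sigma_{\Pi,2}}{N_1+N_2},\qquad \Delta^\circ=\Pi_1^\circ-\Pi_2^\circ,
$$
$$
T_\Pi=N_{\rm eff}\,(\hat\Pi_1-\hat\Pi_2)^\top\Sigma_\Delta^+(\hat\Pi_1-\hat\Pi_2).
$$
As in the theorems of [CM], $\Sigma_\Delta$ is the oracle covariance.

**Theorem 3.4 (Size and power).** *Suppose that the eigenvalues of $\Sigma_\Delta$ on $\mathbf 1^\perp$ are bounded away from zero.*

*(i) $T_\Pi\xrightarrow{d}\chi^2_{r-1}$ if and only if $\sqrt{N_{\rm eff}}\,\Delta^\circ\to0$. In particular, this limit holds for alignable datasets under Haar orientation.*

*(ii) If $\|\Delta^\circ\|$ is bounded away from zero, then*
$$
T_\Pi/N_{\rm eff}=c_0+o_{\mathbb P}(1),\qquad c_0=\Delta^{\circ\top}\Sigma_\Delta^+\Delta^\circ\ge\|\Delta^\circ\|^2/\|\Sigma_\Delta\|,
$$
*and the $p$-value is $\exp\{-N_{\rm eff}(c_0+o_{\mathbb P}(1))/2\}$.*

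### 3.4 Comparison with the printed statements

The proof of asymptotic normality in [CM] takes $h(\xi_j)$ as the target of $\hat d_j^{\,2}$ and arrives at the covariance (2). The statement it addresses is therefore the fixed-orientation case of Theorems 3.3(ii) and 3.4. The printed theorems differ from ours in three respects, and in each a change is necessary. In the examples, $p=N$, $r=n=2$, the noise is Gaussian with two equal blocks of variances $1$ and $2$, and the signal lies on an ellipse. The noise edge is at most $8$.

*Centering.* Under fixed orientation, $\Pi_1=\Pi_2$ does not imply the chi-square limit. Give both datasets $\mathcal D=\operatorname{diag}(20,10)$. Support the first signal in the first block and the second signal in the second block. The spikes are $(21,11)$ and $(22,12)$, and $h(s)=2(s-1)(s-2)/(2s-3)$. Since $h(21)/h(11)>2>h(22)/h(12)$, the statistic diverges although the datasets are alignable.

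*Covariance.* The Haar prior removes this bias but leaves a fluctuation of order $p^{-1/2}$. It contributes the last term of (3), which is absent from [CM, (S19)]. That term is bounded away from zero whenever the empirical variance of the $\sigma_i$ is. Fluctuations caused by random spike directions are known; see Benaych-Georges, Guionnet and Maïda (2011) and Sakuma and Valeau (2026).

*Choice of root.* Besides the closed-form estimator, [CM, Theorem 3.2] allows any diagonal solution $D$ of
$$
\det\{I+D\,U_r^\top(\hat\Sigma-\hat\xi_j)^{-1}U_r\}=0,\qquad j\le r,
$$
where $U_r$ holds the left singular vectors of the signal matrix. If $\|\hat\Sigma-\Sigma\|=o_{\mathbb P}(1)$, Theorem 3.3(i) shows that these determinants are uniformly close to their population versions on bounded sets. Solutions are therefore consistent within any bounded set on which the population equations have a unique, well-separated root. Some such restriction is needed. Place one signal direction in each block, with strengths $(11.5,10)$. The strengths $(11,10.5)$ give the same spikes $\{12.5,12\}$, and both roots are nondegenerate, so both persist in the empirical system.

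## 4 Technical Details: The Resolvent Martingale

In Sections 4–6 the orientation is fixed. Put
$$
z_\mu=C^{-1/2}y_\mu,\qquad \zeta_\mu(W)=z_\mu^\top Wz_\mu-\operatorname{Tr}W.
$$
Note that $K^{-1}I\preceq C\preceq KI$. A quantity indexed by $\mu$ is *predictable* if it depends only on $z_1,\dots,z_{\mu-1}$.

### 4.1 Quadratic forms

We use two standard probabilistic results. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), in the form $\|x_\mu^\top Wx_\mu-\operatorname{Tr}W\|_{\psi_1}\le K\|W\|_F$, where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. The second is the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2): the sum of a martingale difference array $X_\mu\in\mathbb R^r$ converges to $\mathcal N(0,\Omega)$ if its summed conditional covariances converge in probability to the constant $\Omega$ and $\sum_\mu\mathbb E\|X_\mu\|^4\to0$.

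**Lemma 4.1 (Concentration).** *For deterministic $W$, $\|\zeta_\mu(W)\|_{\psi_1}\le K\|W\|_F$. If $(W_\mu)$ is predictable and $a>0$ is deterministic, then w.o.p., for every $\mu$ with $\max_{\nu\le\mu}\|W_\nu\|_F\le a$,*
$$
|\zeta_\mu(W_\mu)|\le a\log^2N,\qquad \Big|\sum_{\nu\le\mu}\zeta_\nu(W_\nu)\Big|\le a\sqrt N\log^2N.
$$

*Proof.* Expand the form using $y_\mu=S_\mu+\Sigma^{1/2}x_\mu$. The signal term is bounded by $K\|W\|$. Given $S_\mu$, the mixed term is sub-Gaussian with norm at most $K\|W\|$. Hanson–Wright bounds the noise term. This proves the first claim.

Hence $\mathbb Ee^{t\zeta_\mu(W)}\le e^{K^2t^2a^2}$ when $\|W\|_F\le a$ and $|t|\le1/(Ka)$. Replace $W_\nu$ by zero when $\|W_\nu\|_F>a$. Markov's inequality with $t=\pm1/(Ka)$ bounds one term. After successive conditioning, $t=\pm1/(Ka\sqrt N)$ bounds the sum. Take a union bound over $\mu$. ∎

The three terms of this expansion are mutually uncorrelated, even for two different forms, because signal and noise are centered and independent. Adding their covariances gives, for a vector $w$ and symmetric $W$,
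$$
\operatorname{Cov}\big((w^\top y_\mu)^2,\;y_\mu^\top Wy_\mu\big)=2w^\top CWCw+\mathcal K_\mu(w,W),\tag{4}
$$
$$
\mathcal K_\mu(w,W)=\sum_i(\mathbb Ex_{i\mu}^4-3)\sigma_i^2w_i^2W_{ii}+\operatorname{Cov}\big((w^\top S_\mu)^2,S_\mu^\top WS_\mu\big)-2w^\top MWMw.
$$
In particular, (4) is $O(\|w\|^2\|W\|)$, and $\mathcal K_\mu(w,w'w'^\top)=\kappa(w^\top y_\mu,w'^\top y_\mu)$.

### 4.2 The recursion stays positive

Call a deterministic matrix $G_0\succ0$ *admissible* if $\|G_0\|\le K$ and $\gamma:=\langle G_0^2\rangle\le1-1/K$. Put $c=1+\langle G_0\rangle$ and
$$
A_\mu=G_0^{-1}+\frac1N\sum_{\nu\le\mu}(I-c^{-1}z_\nu z_\nu^\top),\qquad G_\mu=A_\mu^{-1},\qquad H_\mu=(A_{\mu-1}+I/N)^{-1}.
$$
We set $H_\mu=0$ if $A_{\mu-1}$ is not positive definite. The matrix $H_\mu$ is predictable. Within step $\mu$ we write $H,z,\zeta$ without the index, and put $b=c-z^\top Hz/N$.

If $A_{\mu-1}\succ0$ and $b>0$, then $A_\mu\succ0$. The resolvent identity and the Sherman–Morrison formula give
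$$
G_{\mu-1}=H+\frac{H^2}N+\frac{H^2G_{\mu-1}}{N^2},\qquad G_\mu=H+\frac{Hzz^\top H}{Nb}.\tag{5}
$$
The constant $c$ is chosen to keep $b$ near one, so that the increment is close to the centered matrix $H(zz^\top-I)H/N$.

**Proposition 4.2 (Stability).** *If $G_0$ is admissible, then w.o.p., for all $1\le\mu\le N$,*
$$
A_\mu\succeq I/K,\qquad b^{-1}=1+\zeta(H)/N+O(N^{-3/4}).\tag{6}
$$

*Proof.* Write $m_k(\mu)=\langle G_\mu^k\rangle$ and $\omega_\mu=m_1(\mu)-m_1(0)$. We first show by induction that
$$
A_\mu\succ0,\qquad |\omega_\mu|\le N^{-3/4},\qquad m_3(\mu)\le\log N.\tag{7}
$$
This holds at $\mu=0$. We apply Lemma 4.1 to a fixed finite list of predictable sequences, so the whole induction takes place on one event of overwhelming probability.

**Step 1: One update.** Suppose (7) holds at all times before $\mu$. Put $\tau_k=\langle H^k\rangle\le m_k(\mu-1)$ and $\varepsilon_k=\zeta(H^k)/N$. From $\operatorname{Tr}H^3\le N\log N$ we get $\tau_2,\tau_3=\tilde O(1)$, $\tau_4=\tilde O(N^{1/3})$, and $\|H^k\|_F=\tilde O(N^{k/3})$ for $k=2,3,4$. Hence
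$$
\varepsilon_1=\tilde O(N^{-1/2}),\qquad \varepsilon_k=\tilde O(N^{k/3-1})\quad(k=2,3,4).
$$
The first identity in (5) gives $b=1-\omega_{\mu-1}-\varepsilon_1+\tilde O(N^{-1})$. Thus $b>0$, $A_\mu\succ0$, and
$$
b^{-1}=1+\omega_{\mu-1}+\varepsilon_1+\tilde O(N^{-1}).\tag{8}
$$

Let $q_k=(\tau_k+\varepsilon_k)/b$. By the second identity in (5), $\operatorname{Tr}G_\mu^k-\operatorname{Tr}H^k$ equals
$$
q_2,\qquad 2q_3+q_2^2,\qquad 3q_4+3q_2q_3+q_2^3
$$
for $k=1,2,3$, respectively. The matrices in the first identity commute. Therefore $\operatorname{Tr}G_{\mu-1}^k-\operatorname{Tr}H^k\ge k\tau_{k+1}$, with equality up to $\tilde O(N^{-1})$ when $k=1$. Subtracting and using (8),
$$
\begin{aligned}
N(\omega_\mu-\omega_{\mu-1})&=\tau_2\omega_{\mu-1}+\{\varepsilon_2+\tau_2\varepsilon_1\}+\tilde O(N^{-5/6}),\\
N\big(m_2(\mu)-m_2(\mu-1)\big)&\le\tau_2^2+\{2\varepsilon_3\}+\tilde O(N^{-1/3}),\\
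N\big(m_3(\mu)-m_3(\mu-1)\big)&\le3\tau_2\tau_3+\tau_2^3+\{3\varepsilon_4+3\tau_2\varepsilon_3\}+\tilde O(N^{-1/6}).
\end{aligned}
$$

**Step 2: Summation.** These relations hold at every step up to $\mu$. Each term in braces is $\zeta(W)$ with $W$ predictable. In the first line $\|W\|_F=\tilde O(N^{-1/3})$, and in the others $\|W\|_F=\tilde O(N^{1/3})$. By Lemma 4.1 their partial sums, divided by $N$, are $\tilde O(N^{-5/6})$ and $\tilde O(N^{-1/6})$, respectively.

With $\bar\gamma=(1+\gamma)/2$, the second line gives
$$
m_2(\ell)\le\bar\gamma+\frac1N\sum_{\nu<\ell}m_2(\nu)^2\qquad(\ell\le\mu).
$$
The increasing function $\bar m(t)=\bar\gamma/(1-\bar\gamma t)$ satisfies $\bar m(t)=\bar\gamma+\int_0^t\bar m^2$. By induction on $\ell$, $m_2(\ell)\le\bar m(\ell/N)\le K$.

The other two lines are now linear with bounded coefficients. The discrete Gronwall inequality gives $\omega_\mu=\tilde O(N^{-5/6})$ and $m_3(\mu)\le K$. This proves (7) for large $N$, and (8) then gives the second claim in (6).

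**Step 3: A uniform margin.** For small $t\ge0$ put
$$
B_t=cG_0^{-1}-tI,\qquad c_t=(1-\langle B_t^{-1}\rangle)^{-1},\qquad G_{0,t}=c_tB_t^{-1}.
$$
Then $G_{0,0}=G_0$, $c_t=1+\langle G_{0,t}\rangle$, and $dc_t/dt=\langle G_{0,t}^2\rangle$. Choose a small constant $t>0$ such that $G_{0,t}$ is admissible and this derivative is at most $\bar\gamma$ on $[0,t]$. The sequence $A_{\mu,t}$ started from $G_{0,t}$ is positive definite w.o.p. by (7). Consequently
$$
cA_\mu=c_tA_{\mu,t}+\Big(t-\frac\mu N(c_t-c)\Big)I\succeq(1-\bar\gamma)t\,I.\qquad∎
$$

### 4.3 Fluctuations of the recursion

Let $G_0$ and $G_0'$ be admissible, with both recursions driven by the same observations. Primes refer to the second recursion.

**Proposition 4.3 (Martingale expansion).** *Let $u,u'$ be deterministic with bounded norms, and put $P_\mu=(G_\mu u)^\top G_\mu'u'$. W.o.p., uniformly in $\mu$,*
$$
u'^\top(G_\mu-G_0)u=\tilde O(N^{-1/2}),\tag{9}
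$$
$$
|P_\mu|\le K|P_0|+o(1),\qquad \|G_\mu u\|^2=\frac{\|G_0u\|^2}{1-\gamma\mu/N}+o(1).\tag{10}
$$
*Moreover, with $v_\mu=H_\mu u$,*
$$
u^\top(G_N-G_0)u=\frac1N\sum_\mu\zeta_\mu(v_\mu v_\mu^\top)+o_{\mathbb P}(N^{-1/2}).\tag{11}
$$

*Proof.* By Proposition 4.2 and Lemma 4.1, w.o.p. all the resolvents are bounded, $b^{-1}=1+\tilde O(N^{-1/2})$, and the linear forms in $z$ below are $\tilde O(1)$. With $v=Hu$ and $w=Hu'$, (5) gives
$$
Nu'^\top(G_\mu-G_{\mu-1})u=\zeta(vw^\top)+(b^{-1}-1)(v^\top z)(w^\top z)+O(N^{-1}).
$$
Summing with Lemma 4.1 proves (9).

When $u'=u$, the middle term is $N^{-1}\zeta(H)(v^\top z)^2+\tilde O(N^{-3/4})$ by (6). Restrict its leading part to the predictable event $\|H\|\le K$. Its conditional mean is then $O(N^{-1})$ by (4), and its conditional second moment is $O(N^{-1})$ by Lemma 4.1 and Hölder's inequality. Its sum over $\mu$ is therefore $O_{\mathbb P}(1)$. This proves (11).

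For (10), put $v'=H'u'$. By (5),
$$
G_\mu u=v+\frac{Hz\,(z^\top v)}{Nb},\qquad G_{\mu-1}u=v+\frac{Hv}N+O(N^{-2}),
$$
and likewise with primes. Take inner products and use $z^\top HH'z/N=\langle HH'\rangle+\tilde O(N^{-1/2})$. This yields
$$
N(P_\mu-P_{\mu-1})=\langle HH'\rangle v^\top v'+\zeta\big(Hv'v^\top+H'vv'^\top+\langle HH'\rangle vv'^\top\big)+\tilde O(N^{-1/2}).
$$
The argument of $\zeta$ has bounded Frobenius norm, and $H=G_{\mu-1}+O(N^{-1})$. Hence
$$
P_\mu=P_0+\frac1N\sum_{\nu<\mu}\langle G_\nu G_\nu'\rangle P_\nu+\tilde O(N^{-1/2}).\tag{12}
$$
Gronwall's inequality gives the first part of (10).

Now take $G_0'=G_0$ and $u'=u$. Summing (12) over the coordinate vectors gives
$$
m_2(\mu)=\gamma+\frac1N\sum_{\nu<\mu}m_2(\nu)^2+\tilde O(N^{-1/2}).
$$
The bounded sequence $\gamma/(1-\gamma\mu/N)$ satisfies the same equation, so it differs from $m_2(\mu)$ by $o(1)$, again by Gronwall. Then $P_0/(1-\gamma\mu/N)$ satisfies (12) up to $o(1)$, and a last application of Gronwall proves (10). ∎

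## 5 Proof of Theorem 3.2

**Step 1: Reduction to an $n\times n$ matrix.** Fix a small $\eta_0>0$ such that $s\ge\|\Sigma\|+\delta/2$ and $\theta'(s)\ge\delta/2$ on $\mathcal I=[\xi_r-\eta_0,\xi_1+\eta_0]$. For deterministic $s\in\mathcal I$, start the recursion from $G_0=C^{1/2}R(s)C^{1/2}$. Since $M$ has bounded rank and norm,
$$
\gamma=1-\theta'(s)+O(N^{-1}),\qquad s\,c(s)=\theta(s)+O(N^{-1}).
$$
Thus $G_0$ is admissible. By Proposition 4.2, the matrix
$$
\hat R(s):=C^{-1/2}G_NC^{-1/2}=\big(s+M-Q/c(s)\big)^{-1}
$$
is positive definite w.o.p. Put $L=U\mathcal D^{1/2}$, $F=L^\top RL$ and $\hat F=L^\top\hat RL$. By (9), $\hat F(s)-F(s)=\tilde O(N^{-1/2})$.

For $B\succ0$, Sylvester's law of inertia shows that $LL^\top-B$ has as many positive eigenvalues as $L^\top B^{-1}L$ has eigenvalues above one. Since $M=LL^\top$, we obtain
$$
\xi_j\le s\iff\lambda_j(F(s))\le1,\qquad \lambda_j\le s\,c(s)\iff\lambda_j(\hat F(s))\le1.\tag{13}
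$$
Eigenvalues of $F$ and $\hat F$ with index above $n$ are read as zero. The first equivalence holds for all $s>\|\Sigma\|$, and by continuity it gives $\lambda_j(F(\xi_j))=1$ for $j\le r$.

The matrix $sF(s)$ is nonincreasing in $s$. Applying (13) at $s=\xi_j\pm\delta/2$ therefore shows that all other eigenvalues of $F(\xi_j)$ are at least $\delta/(2\xi_j)$ away from one. Finally, $C\psi_j=\xi_j\psi_j$ means $R(\xi_j)M\psi_j=\psi_j$. So $a_j=L^\top\psi_j$ satisfies
$$
F(\xi_j)a_j=a_j,\qquad a_j^\top F'(\xi_j)a_j=-\|\psi_j\|^2=-1,\qquad \delta\le\|a_j\|^2\le K.
$$

**Step 2: The distribution function.** Fix $t\in\mathbb R^r$. By the intermediate value theorem there are deterministic $s_j=\xi_j+t_j/\sqrt N+O(N^{-1})$ with
$$
s_jc(s_j)=\theta(\xi_j)+\theta'(\xi_j)t_j/\sqrt N.
$$
First-order perturbation of the isolated eigenvalue of $F(\xi_j)$ gives
$$
\|a_j\|^2\{\lambda_j(\hat F(s_j))-1\}=a_j^\top\{\hat F(s_j)-F(s_j)\}a_j-t_j/\sqrt N+\tilde O(N^{-1}).
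$$
Run the recursion at $s_j$ with $u=u_j:=C^{-1/2}M\psi_j$, and write $v_{j\mu}=H_\mu u_j$. The first term on the right is $u_j^\top(G_N-G_0)u_j$. By (11) and (13), with probability tending to one,
$$
\sqrt N\,\frac{\lambda_j-\theta(\xi_j)}{\theta'(\xi_j)}\le t_j\iff Z_j+o_{\mathbb P}(1)\le t_j,\qquad Z_j=\frac1{\sqrt N}\sum_\mu\zeta_\mu(v_{j\mu}v_{j\mu}^\top).\tag{14}
$$

**Step 3: The covariance.** Put $w_{j\mu}=C^{-1/2}v_{j\mu}$. By (4), the summed conditional covariance of $Z_j$ and $Z_k$ is
$$
\frac1N\sum_\mu\big\{2(v_{j\mu}^\top v_{k\mu})^2+\mathcal K_\mu(w_{j\mu},w_{k\mu}w_{k\mu}^\top)\big\}.
$$
The initial vectors $G_0u_j=\sqrt{\xi_j}\,\psi_j+O(N^{-1/2})$ are asymptotically orthogonal. By (10), with $\gamma_j=1-\theta'(\xi_j)$, the first terms contribute
$$
\delta_{jk}\int_0^1\frac{2\xi_j^2\,dx}{(1-\gamma_jx)^2}+o(1)=\delta_{jk}\frac{2\xi_j^2}{\theta'(\xi_j)}+o(1).
$$
By (9) and a union bound, $\|w_{j\mu}-\psi_j\|_\infty+\|U^\top(w_{j\mu}-\psi_j)\|=\tilde O(N^{-1/2})$. On Euclidean balls of bounded radius, the noise term of $\mathcal K_\mu(w,w'w'^\top)$ is Lipschitz for the supremum norm. Its signal terms are Lipschitz functions of $U^\top w$ and $U^\top w'$. So the second terms equal $\kappa(\psi_j^\top y_\mu,\psi_k^\top y_\mu)+o(1)$, and the total is $\Omega_{jk}+o_{\mathbb P}(1)$.

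Multiply each increment of $Z_j$ by the predictable indicator of $\|H_\mu\|\le K$, which changes nothing w.o.p. The increments then have fourth moments $O(N^{-2})$. Along any subsequence on which $\Omega$ converges, the martingale central limit theorem gives the corresponding normal limit for $Z$. By (14), the joint distribution function of the normalized outliers converges at each continuity point of that limit. ∎

We record one further consequence. For a small constant $\epsilon>0$, the gap in Step 1 gives $\lambda_{r+1}(\hat F(\xi_r-\epsilon))<1$ w.o.p. By (13),
$$
\lambda_{r+1}\le\theta(\xi_r)-1/K\quad\text{w.o.p.}\tag{15}
$$

## 6 Proof of Theorem 3.1

**Step 1: Range of the residual variances.** Clearly $\tilde\sigma_i\ge0$, and Lemma 4.1 gives $\max_i|Q_{ii}-C_{ii}|=o_{\mathbb P}(1)$. If $\max_iM_{ii}\to0$, as under the Haar prior, the inequality $\tilde\sigma_i\le Q_{ii}$ already gives the required upper bound.

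For general $U$, fix $j\le r$ and $s=\xi_j+\epsilon$ with $\epsilon>0$ a small constant. Woodbury's identity reads
$$
(s-Q/c)^{-1}=\hat R+\hat RL(I-\hat F)^{-1}L^\top\hat R.
$$
The same expression in $R$ and $F$ equals $(s-C)^{-1}$, and $(I-F)^{-1}=I+L^\top(s-C)^{-1}L$ is bounded. By (9), the diagonals of $(s-Q/c)^{-1}$ and $(s-C)^{-1}$ agree uniformly up to $o_{\mathbb P}(1)$. Multiply both by $\epsilon$ and expand in eigenvectors. Theorem 3.2 and (15) give
$$
c(\xi_j)\hat\psi_j(i)^2/\theta'(\xi_j)=\psi_j(i)^2+O(\epsilon)+o_{\mathbb P}(1).
$$
Since $\epsilon$ is arbitrary and $\lambda_j=\xi_jc(\xi_j)+o_{\mathbb P}(1)$,
$$
\max_i\tilde\sigma_i\le\lambda_1\Big(C-\sum_{j\le r}\xi_j\theta'(\xi_j)\psi_j\psi_j^\top\Big)+o_{\mathbb P}(1)\le\max\{(1-\delta)\xi_r,\ \xi_r-\delta\}+o_{\mathbb P}(1).
$$
The last step uses that $s(1-\theta'(s))=N^{-1}\sum_is\sigma_i^2/(s-\sigma_i)^2$ is decreasing. Thus all $\tilde\sigma_i$ lie in $[0,\xi_r-\eta]$ with probability tending to one.

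**Step 2: Error of the residual variances.** Write $\tilde\sigma_i-\sigma_i=\alpha_i+\varrho_i$, where $\alpha_i=\sigma_iN^{-1}\sum_\mu(x_{i\mu}^2-1)$ and
$$
\varrho_i=\frac1N\sum_\mu S_{i\mu}^2+\frac{2\sqrt{\sigma_i}}N\sum_\mu S_{i\mu}x_{i\mu}-\sum_{j\le n}\lambda_j\hat\psi_j(i)^2.
$$
The first and last parts of $\varrho$ have $\ell^1$ norms at most $K$ and $n\lambda_1$. The middle part has expected $\ell^1$ norm at most $K\sum_i(M_{ii}/N)^{1/2}\le K$. So $\|\varrho\|_1=O_{\mathbb P}(1)$.

The $\alpha_i$ are independent and centered, with variance $O(N^{-1})$. Hence $\|\tilde\sigma-\sigma\|^2$ and $\sum_i\phi'(\sigma_i)\alpha_i$ are $O_{\mathbb P}(1)$. Taylor's formula gives $\sum_i\{\phi(\tilde\sigma_i)-\phi(\sigma_i)\}=O_{\mathbb P}(1)$.

**Step 3: Smoothing.** Comparison with the candidate $t=\tilde\sigma$ gives $\|\hat\sigma-\tilde\sigma\|^2\le\beta p\le K\log p$. This proves the mean-square bound.

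On each of its constant segments, a minimizer $\hat\sigma$ equals the average of $\tilde\sigma$. So it lies in the range found in Step 1. Moreover, $\tilde\sigma-\hat\sigma$ is orthogonal to every vector constant on those segments, in particular to $(\phi'(\hat\sigma_i))_i$. The linear term of the Taylor expansion around $\hat\sigma$ therefore vanishes, and
$$
\Big|\sum_i\{\phi(\tilde\sigma_i)-\phi(\hat\sigma_i)\}\Big|\le K\|\tilde\sigma-\hat\sigma\|^2\le K\log p.
$$
Together with Step 2, this proves (1). ∎

## 7 Proofs of the Inference Theorems

### 7.1 Proof of Theorem 3.3

**Step 1: Fixed orientation.** Take $\eta_0\le\eta/2$ in the definition of $\mathcal I$. Under the hypotheses of (i), the functions $\hat\theta-\theta$ and $\hat h-h$ and their first derivatives tend to zero in probability, uniformly on $\mathcal I$. By Theorem 3.2, the equation $\hat\theta(s)=\lambda_j$ has a root $\xi_j+o_{\mathbb P}(1)$. It is the largest root, because $\hat\theta$ is convex to the right of $\max_i\hat\sigma_i$ and increasing on $\mathcal I$. This proves (i).

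In case (ii), (1) shows that $\hat\theta-\theta$ and $\hat h-h$ are $o_{\mathbb P}(N^{-1/2})$ at $\xi_j$. Two applications of the mean value theorem give
$$
\hat d_j^{\,2}-h(\xi_j)=\frac{h'(\xi_j)}{\theta'(\xi_j)}\{\lambda_j-\theta(\xi_j)\}+o_{\mathbb P}(N^{-1/2}).\tag{16}
$$
Theorem 3.2 yields the limit for $\hat d^{\,2}$, and the delta method yields the limit for $\hat\Pi$.

**Step 2: The centering under Haar orientation.** Write $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $p\times n$ matrix. The diagonal matrix $R^\circ=R-I/h$ has trace zero. Put $E=U^\top R^\circ U$, so that
$$
F(s)=\mathcal D/h(s)+\mathcal D^{1/2}E(s)\mathcal D^{1/2}.
$$
On $[\|\Sigma\|+\delta/2,K]$, the entries of $p^{-1}\Gamma^\top R^\circ(s)\Gamma$ and of its first two derivatives are centered with variance $O(p^{-1})$. Also $\Gamma^\top\Gamma/p=I+O_{\mathbb P}(p^{-1/2})$. The inequality $\sup|\phi|\le K\int(|\phi|+|\phi'|)$ then shows that $E$ and $E'$ are uniformly $O_{\mathbb P}(p^{-1/2})$ on this interval.

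Recall that $\lambda_j(F(\xi_j))=1$ and that this eigenvalue is isolated. Weyl's inequality gives $h(\xi_j)=\mathcal D_j+O_{\mathbb P}(p^{-1/2})$. With Step 1 applied conditionally on $U$, this proves (i). Since $h'\ge1$, it also gives $\xi_j=\bar\xi_j+O_{\mathbb P}(p^{-1/2})$.

First-order perturbation gives $1=\mathcal D_j/h(\xi_j)+\mathcal D_jE_{jj}(\xi_j)+O_{\mathbb P}(p^{-1})$. Hence
$$
h(\xi_j)-\mathcal D_j=\frac{\mathcal D_j^2}p\sum_iR_{ii}^\circ(\bar\xi_j)(\Gamma_{ij}^2-1)+O_{\mathbb P}(p^{-1}).\tag{17}
$$
These sums are independent for different $j$, and $p^{-1}\operatorname{Tr}(R^\circ)^2=(h'-1)/h^2$. By Lyapunov's theorem, $\sqrt N$ times (17) is asymptotically normal with diagonal covariance $2(N/p)\mathcal D_j^2(h'(\bar\xi_j)-1)$.

**Step 3: The conditional covariance.** The same perturbation shows that $a_j/\|a_j\|=\pm e_j+o_{\mathbb P}(1)$. So the unit vector $\psi_j=R(\xi_j)La_j$ is asymptotically parallel to $R(\xi_j)Ue_j$. We have
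$$
U^\top RU=I/h+E,\qquad U^\top R^2U=(h'/h^2)I-E'.
$$
It follows that $U^\top\psi_j=\pm h'(\bar\xi_j)^{-1/2}e_j+o_{\mathbb P}(1)$. Also $\|\psi_j\|_\infty\le K\max_{i,k}|U_{ik}|=o_{\mathbb P}(1)$. By the formula for $\mathcal K_\mu$, the covariance (2) is therefore within $o_{\mathbb P}(1)$ of the deterministic matrix (3) without its last term.

Step 1 applies to every deterministic sequence of orientations satisfying Assumption 2.2, so the convergence of characteristic functions there is uniform over such orientations. Thus $\sqrt N$ times (16) has a conditional normal limit that does not depend on $U$. It is asymptotically independent of $\sqrt N$ times (17), which is a function of $U$. Adding the two gives (3), and the delta method completes the proof. ∎

### 7.2 Proof of Theorem 3.4

By Theorem 3.3 and the independence of the datasets,
$$
\sqrt{N_{\rm eff}}\,(\hat\Pi_1-\hat\Pi_2-\Delta^\circ)\rightsquigarrow\mathcal N(0,\Sigma_\Delta).
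$$
These vectors lie in $\mathbf 1^\perp$, on which $\Sigma_\Delta$ and its inverse are bounded. Hence
$$
T_\Pi=\big\|X_N+\sqrt{N_{\rm eff}}\,(\Sigma_\Delta^+)^{1/2}\Delta^\circ\big\|^2,
$$
where $X_N$ converges to a standard Gaussian vector on this $(r-1)$-dimensional space.

If the deterministic shift tends to zero, the limit is $\chi^2_{r-1}$. Otherwise, along some subsequence, $T_\Pi$ has a noncentral chi-square limit or diverges. This proves (i). Dividing by $N_{\rm eff}$ proves the first claim of (ii). The second follows from $\log\mathbb P(\chi^2_{r-1}>x)=-x/2+O(\log x)$ as $x\to\infty$. ∎

## References

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35.

Bai, Z. D. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. Henri Poincaré Probab. Stat.* 44.

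Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Benaych-Georges, F., Guionnet, A. and Maïda, M. (2011). Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. *Electron. J. Probab.* 16.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170. arXiv:1509.02231.

[CM] Chen, H. and Ma, R. (2025). Inference for similarity and alignability between noisy high-dimensional datasets, with supplement. arXiv:2511.21074.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52. arXiv:2210.08571.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Lin, Z., Pan, G., Zhao, P. and Zhou, J. (2024). Asymptotic distribution of spiked eigenvalues in the large signal-plus-noise model. arXiv:2401.11672.

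Ma, Renyuan and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Ma, Y., Yu, L. and Zhou, W. (2026). Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge. arXiv:2612.24223.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Sakuma, N. and Valeau, J.-L. (2026). Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes: a transition at $p^2\asymp n$. arXiv:2611.16739.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41. arXiv:1106.2775.

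Wang, Z. and Qin, B. (2026). Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.

Zhang, Z., Zheng, S., Pan, G. and Zhong, P. (2022). Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. *Ann. Statist.* 50. arXiv:2009.11010.
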